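# A Sharp Threshold for Efficient Universality of Discrete Tree Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositions of tree-structured permutations can express every permutation of a discrete domain, but the known construction needs exponentially many trees. We determine what universality costs when the target is itself cheap. The data come from an independent distribution of entropy $H$ on $d$ features, passed through a permutation that the flow may call in both directions as a black box. A flow of size $s$ processes $n$ samples at once and is padded with $b$ zeros. We prove a sharp threshold at

$$b+(n+1)\log s=H .$$

Above it, coupling layers reach the optimal negative log likelihood $H$ for every permutation. Below it, for almost every permutation, the best value is $d-\log s$ up to a logarithmic term, so a flow of polynomial size barely improves on the uniform distribution. The lower bound covers tree, coupling and autoregressive layers with arbitrary split functions and conditioners, autoregressive base distributions, unlimited training and any amount of noise padding. We also show that the workspace in Bennett's reversible simulation is optimal for black boxes, and that the efficient permutation decomposition problem of Shmueli and Zhandry has a negative answer relative to a random permutation oracle.

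## 1 Introduction

Text, genomes and many tables are categorical. A discrete flow models such data as $P(x)=Q(f(x))$, where $f$ is a permutation of the configurations and $Q$ is a simple base distribution. Any $f$ that is cheap to evaluate and to invert gives exact likelihoods and fast sampling. In practice $f$ is assembled from layers that are invertible by construction, such as coupling and autoregressive layers (Tran et al., 2019; Lindt & Hoogeboom, 2021) or the tree-structured permutations (TSPs) of Elkady, Lim and Inouye (2022). Three lines of work bear on what this restriction loses.

**Universality without regard to cost:** Papamakarios et al. (2021) note that a permutation cannot factorize every distribution, and van den Berg et al. (2021) remove this obstruction by enlarging the alphabet. Elkady et al. show that compositions of TSPs, called discrete tree flows (DTFs), express all permutations. Their proof multiplies exponentially many swaps. For more power they propose neural split functions.

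**Adding dimensions:** Continuous flows are often padded with noise (Huang et al., 2020; Chen et al., 2020), and Koehler et al. (2021) study their depth, conditioning and padding. In the discrete case, the compute-and-erase method of Bennett (1973) implements any permutation of $d$ features with two calls and $d$ extra zeros.

**Computing in place:** Every permutation is a product of $2d-1$ single-feature updates (Beneš, 1965; Burckel et al., 2014), though the updates may be hard to compute. Cook et al. (2025) compute functions in place by routing with the help of an NP oracle. Their cryptographic lower bound uses one-way permutations, so it does not apply when the inverse is cheap. Arora et al. (2026) prove quantum query lower bounds for erasing $f(g(x))$ given $x$ with little workspace. A single coupling layer does that task, since its conditioner has free scratch memory. Shmueli and Zhandry (2025, Question 8) ask whether every efficiently computable and invertible permutation is a product of swaps whose partial products are all efficient.

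These results leave a basic question open: **If some cheap permutation makes the data exactly independent, does a small discrete flow fit the data?**

We answer it when the flow uses that permutation as a black box. Table 1 gives examples. Our contributions are the following.

- We find the best likelihood as a function of size, padding and batch size, with matching upper and lower bounds (Theorem 1).
- We trace the obstruction to the property that makes TSPs easy to invert: the output reveals the path through the tree. This yields an exponential separation between the two invertibility conditions of Elkady et al., and a tight tradeoff for reversible computation (Corollaries 1 and 2).
- We answer the question of Shmueli and Zhandry negatively relative to a random permutation oracle (Theorem 3).

*Table 1. Best loss per sample for binary data with $H=d/2$ and a random black-box permutation. The uniform distribution has loss $d$.*

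| Padding | Batch size | Flow size | Loss in bits |
|---|---|---|---|
| none, or any uniform noise | 1 | polynomial | $d-O(\log d)$ |
| none | 1 | $2^{0.24d}$ | $0.76d\pm O(1)$ |
| none | 1 | $2^{0.26d}$ | $d/2+o(1)$ |
| $0.49d$ zeros | 1 | polynomial | $d-O(\log d)$ |
| $0.51d$ zeros | 1 | polynomial | $d/2+o(1)$ |
| none | $o(d/\log d)$ | polynomial | $d-O(\log d)$ |
| none | $d/\log d$ | polynomial | $d/2+o(1)$ |

## 2 Model: Oracle Tree Flows

**Notation.** Let $\mathcal Z=\{0,\dots,k-1\}$ with addition modulo $k\ge2$. Let $\mathcal X=\mathcal Z^d$ with $d\ge2$, and $N=k^d$. Logarithms and entropies are in base $k$. A flow acts on $n$ samples and $a$ padding features, so its state is $(x,w)\in\Omega=\mathcal X^n\times\mathcal Z^a$. We write $(z\;z')$ for the swap of $z$ and $z'$.

### 2.1 Teachers and Oracle TSPs

A *teacher* is a permutation $\tau$ of $\mathcal X$. The data distribution $P_\tau$ is the law of $\tau(z)$ for $z\sim Q$, where $Q$ is known and has entropy $H$. Thus $\tau^{-1}$ with base $Q$ fits the data perfectly. A *forward call* $(+,z)$ returns $\tau(z)$, and a *backward call* $(-,x)$ returns $\tau^{-1}(x)$.

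**Definition 1 (Oracle tree).** An *oracle tree* is a finite rooted tree whose nodes $v$ have nonempty domains $\mathcal D(v)\subseteq\Omega$. The root has domain $\Omega$. Each internal node is of one of two kinds.

- At a *split node*, the domains of the children form an arbitrary partition of $\mathcal D(v)$.
- A *call node* is labelled by a call. It has one child for each possible answer, and every child has domain $\mathcal D(v)$.

The *cost* of the tree is the largest number of call nodes on a path from the root to a leaf.

**Definition 2 (Oracle TSP and oracle base).** An *oracle TSP* is an oracle tree with a permutation $\pi_v$ of $\mathcal D(v)$ at each node. A state that reaches $v$ is permuted by $\pi_v$. It then moves to the child that contains it, or to the child selected by the teacher's answer. The output is the state after the leaf.

An *oracle base* is an oracle tree whose leaves have singleton domains and whose split nodes carry probability distributions on their children. The probability of a state is the product of these probabilities along its path.

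Requiring $\pi_v$ to map $\mathcal D(v)$ onto itself is the invertibility constraint of Elkady et al. (2022, Theorem 1). We drop all their other restrictions.

A *coupling layer* fixes some features and applies to each other feature a permutation of $\mathcal Z$, chosen by a conditioner that reads the fixed features. It is an oracle TSP: split on the fixed features, make the conditioner's calls, and permute at the leaf. An autoregressive layer is also an oracle TSP: for each feature in turn, make calls, permute that feature and split on it. Any fixed permutation of $\Omega$ is an oracle TSP of cost zero. Independent and autoregressive distributions are oracle bases.

### 2.2 Invertibility

**Lemma 1.** *For every teacher, an oracle TSP is a bijection. Its inverse is computed by descending from the root, guided by the output, and then undoing the permutations on that path. The inverse makes the same calls as the forward pass, in the same order.*

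*Proof.* Once the state enters $\mathcal D(v)$ it stays there. So the output lies in the domain of every visited node and identifies the child taken at every split. The teacher identifies the child taken at every call. ∎

This is the argument of Elkady et al. (2022, Lemma 1).

### 2.3 Efficient Expressivity

A *flow* is a sequence of oracle TSPs followed by an oracle base. Its cost is the sum of the costs of these trees. Let $p^\tau(x,w)$ be the base probability of the image of $(x,w)$.

The padding is drawn from a *padding rule* $\nu(w\mid x)$. The rule has *deficiency at most $b$* if $\nu(w\mid x)\le k^{b-a}$ for all $x,w$. For example, $b$ zeros together with any number of uniform features have deficiency $b$. The *loss* per sample is

$$\ell=\frac1n\,\mathbb E_{x\sim P_\tau^n,\;w\sim\nu(\cdot\mid x)}\log\frac{\nu(w\mid x)}{p^\tau(x,w)}\;\ge\;H .$$

With no padding or with zeros, this is the negative log likelihood (NLL). With noise, it is the usual variational bound. With $\nu=p^\tau(w\mid x)$, which has deficiency at most $a$, it is the exact marginal NLL.

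**Definition 3 (Architecture).** An *architecture* with cost $W$ and $B$ parameter bits is a family of at most $2^B$ flows of cost at most $W$, fixed before the teacher is chosen. Its *size* is $\max(W,B)$.

Training may select the member and the padding rule with full knowledge of $\tau$ and unlimited computation. Size does not charge for computation between calls, which only strengthens the lower bound.

**Theorem 1 (Threshold for efficient universality).** *For each $k$ there is a constant $C$ such that the following holds for all large $d$. Let $Q$ be independent with entropy $H$. Let $1\le n\le d$, $b\ge0$ and $s$ be integers with*

$$d^3\le s\le k^{\,d-H-C\sqrt{d\log d}},$$

*and put $\omega=C(\sqrt{d\log d}+n\log d)$.*

**(a)** *If $b+(n+1)\log s\ge H+\omega$, then some architecture of size at most $s$ attains $\ell\le H+1/d$ for every teacher. It uses coupling layers, an independent base and at most $b$ zeros.*

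**(b)** *If $b+(n+1)\log s\le H-\omega$, take any $a$ and any architecture of size at most $s$. For all but a $2^{-d}$ fraction of teachers, every member and every padding rule of deficiency at most $b$ have*

$$\ell\ge d-\log s-5 .$$

**(c)** *Without padding, some coupling architecture of size at most $s$ attains $\ell\le d-\log s+\log n+2$ for every teacher.*

The upper limit on $s$ loses little, because at that size (c) already gives $H+O(\sqrt{d\log d})$.

Suppose $H/d$ is a constant in $(0,1)$. Then polynomial size suffices with $H+O(\sqrt{d\log d})$ zeros, or with no padding and batches of order $d/\log d$. If $b\le H-\Omega(d)$ and $n=o(d/\log d)$, polynomial size gains only $O(\log d)$ over the uniform distribution.

## 3 Algorithm: Building a Flow from a Teacher

The construction has two components. Both use a hash function with a random seed of $O(d\log_2k)$ bits. Let $U\subseteq\mathcal X$ be a known set with $|U|\le k^r$, where $1\le r\le d$. It will be the set of likely values of $z$.

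The first component frees a few features by exhaustive search.

**Lemma 2 (Clearing).** *Let $0\le m<d$. Two coupling layers of total cost at most $k^m$ map $\tau(z)$ to a vector whose last $m$ features are zero. For each $\tau$ and $z\in U$, this fails with probability at most $2k^{r+m-d}$ over the seed.*

The second component inverts the teacher in place. It passes through a state that holds most of $\tau(z)$ and part of a code for $z$. A short search recovers the sample from either part, so the search is shared between the two directions of the teacher.

**Lemma 3 (Converting).** *Let $0\le c\le r$. There are $O(d)$ coupling layers of total cost at most $4d\,k^{\lceil (r-c)/2\rceil}$ that map $(\tau(z),0^c)$ to $(z,0^c)$. For each $\tau$ and $z\in U$, this fails with probability at most $4k^{r-c-d}$ over the seed.*

Converting returns its zeros, so the samples of a batch can lend workspace to each other. Compressing data to gain workspace is a familiar idea in catalytic computation (Buhrman et al., 2014).

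> **Algorithm 1: ConvertBatch**
>
> **Input:** samples $\tau(z_1),\dots,\tau(z_n)$ and $b'=\min(b,r)$ zeros
>
> **Output:** $z_1,\dots,z_n$ and $b'$ zeros
>
> 1. Set $m=\lceil (r-b')/(n+1)\rceil$ and $c=\min\{r,\;b'+(n-1)m\}$.
> 2. For $i=1,\dots,n$:
>    - Clear $m$ features of each sample $j\ne i$. Use $\tau$ as the teacher for $j>i$ and the identity for $j<i$.
>    - Convert sample $i$, using $c$ of the zeros now available.
>    - Undo the clearing layers.

Each of the other $n-1$ samples supplies $m$ zeros, and the two searches in Lemma 3 make up for $2m$ more. This explains the coefficient $n+1$ in Theorem 1. Appendix B proves both lemmas and parts (a) and (c).

## 4 Lower Bounds

### 4.1 Likelihood

The lower bound does not need $Q$ to be independent.

**Theorem 2.** *Let $Q$ be any distribution on $\mathcal X$, let $0\le h\le d$, and let $\delta=\Pr_{z\sim Q}[Q(z)>k^{-h}]$. Fix an architecture with cost $W\ge1$ and $B$ parameter bits. For all but a $2^{-d}$ fraction of teachers, every member and every padding rule of deficiency at most $b$ satisfy*

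$$\ell\ \ge\ d-\log(W+1)-3-nd\Big[\delta+12\,(W+B+d)\,(W+1)^n\,k^{\,b-h}\Big].$$

The idea is as follows. To give $x=\tau(z)$ a high probability, the sampler must discover $x$ by a forward call at $z$. By Lemma 1, the same tree makes the same call when the flow is evaluated on $x$. At that moment the state determines the whole input, because the flow is invertible. It also determines $z$ without using the fact that $\tau(z)=x$. The state space is too small to hold both, unless the padding has left room.

Appendix C makes this precise by an encoding argument in the style of Gennaro and Trevisan (2000). Trained parameters are handled by presampling (Unruh, 2007; Coretti et al., 2018), in a moment form that follows Impagliazzo and Kabanets (2010).

### 4.2 Ordinary Trees and Reversible Computation

Theorem 2 also applies to the original axis-aligned TSPs, with no oracle. Let the tables of $\tau$ and $\tau^{-1}$ be a *context*: additional features that a tree may split on but not change. Elkady et al. (2022, Theorem 5) show that a TSP is invertible exactly when its leaves have disjoint ranges. This weaker condition turns out to be exponentially more powerful than the constraint their algorithm uses.

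**Corollary 1.** *Let $k=2$, let $d$ be large and even, and let $Q$ be uniform on $\{0,1\}^{d/2}\times\{0\}^{d/2}$. One TSP of depth $2d$, whose leaf ranges are disjoint for each context, attains NLL $d/2$ for every context. A DTF that obeys the invertibility constraint, has an independent base and has total depth at most $2^{d/4}/d$ has NLL at least $3d/4$ for all but a $2^{-d}$ fraction of contexts.*

Next, consider reversible circuits with gates $(x,y)\mapsto(x,y+\tau^{\pm1}(x))$ and arbitrary gates that do not involve $\tau$. These are compositions of oracle TSPs. So the next result shows that Bennett's $d$ clean ancillas are necessary up to $O(\log d)$ for polynomial cost, however many dirty ancillas are available.

**Corollary 2.** *Suppose a composition of oracle TSPs of cost $W$ maps $(\tau(z),0^b,w)$ to a state beginning with $z$, with probability at least $\varepsilon$ over uniform $\tau$, $z$ and $w\in\mathcal Z^{a-b}$. Then*

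$$(W+2)^2\ge\varepsilon\,(k^d-1)\,k^{-b}.$$

*For $3\le b\le d$, cost $4d\,k^{\lceil(d-b)/2\rceil}$ suffices for $\varepsilon=1/2$.*

### 4.3 Products of Swaps

One might try to rescue the proof of universality by swaps. Allow exponentially many swaps, and ask only that each partial product have some small program, of any form. For black boxes, even this is impossible.

**Theorem 3.** *Let $s$ be an integer with $1\le s\le10^{-4}N^{1/3}$. Let $\mathcal L$ be a set of at most $2^s$ deterministic algorithms from $\mathcal X$ to $\mathcal X$, each making at most $s$ calls. For all but a $2^{-s}$ fraction of teachers $\tau$, there is no sequence of permutations $\mathrm{id}=\Gamma_0,\Gamma_1,\dots,\Gamma_L=\tau$, of any length, such that*

1. *consecutive permutations differ on at most $N/(4s)$ points, and*
2. *every $\Gamma_t$ and $\Gamma_t^{-1}$ is computed, with teacher $\tau$, by a member of $\mathcal L$.*

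There are $2^{O(S\log S)}$ oracle circuits of size $S\ge d$. So for $k=2$, every decomposition of a random $\tau$ into swaps has a partial product that needs circuits of size $\Omega(2^{d/3}/d)$ in at least one direction. Yet $\tau$ and $\tau^{-1}$ each take one gate. A positive answer to the question of Shmueli and Zhandry therefore cannot relativize.

The proof in Appendix D assigns an integer to each efficient permutation. This integer is unchanged by small steps, and it equals $0$ for the identity and $1$ for $\tau$. It is modelled on the index of reversible cellular automata (Kari, 1996; Gross et al., 2012).

## 5 Discussion and Conclusion

A discrete flow can fail even when a cheap permutation fits the data exactly and optimization is perfect. The cause is a lack of workspace. Stronger split functions and noise padding do not supply it, while zeros and batching do, at the rates given by Theorem 1.

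The results have limits. First, the lower bounds concern black-box or tabulated teachers. They are not circuit lower bounds for an explicit teacher, and the unrelativized question of Shmueli and Zhandry remains open. Second, natural data may have local redundancy that frees workspace cheaply. Flows on the unbounded integer lattice (van den Berg et al., 2021) have unlimited workspace from the start. Third, Algorithm 1 is given the teacher. It shows that a small flow exists, but not how to learn one from samples.

## A Overview

- **Appendix B** proves Lemmas 2 and 3 and Theorem 1(a, c).
- **Appendix C** proves Theorem 2, Theorem 1(b) and both corollaries.
- **Appendix D** proves Theorem 3.

Two facts are used repeatedly.

**Concentration.** If $Q$ is independent, then $-\log Q(z)$ is a sum of $d$ independent nonnegative terms, each exceeding $t$ with probability at most $k^{1-t}$. By Bernstein's inequality for subexponential variables, there is $C_0=C_0(k)$ such that, for large $d$ and $\Delta=C_0\sqrt{d\log d}$,

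$$\Pr_{z\sim Q}\big[\,|-\log Q(z)-H|>\Delta\,\big]\le d^{-5}. \tag{1}$$

In Theorem 1 we take $C=C_0+6$.

**Touching.** A call *touches $z$ under $\tau$* if it is $(+,z)$ or $(-,\tau(z))$. Each call touches exactly one point. The teachers $\tau$ and $\tau\circ(z\;z')$ give the same answer to every call that touches neither $z$ nor $z'$.

## B Proofs for the Algorithm

### B.1 Hashing and Routing

We use the hash family of Carter and Wegman (1979). Fix a prime $q$ with $N<q\le2N$. The seed is a uniform pair $(\alpha,\beta)\in\mathbb Z_q^2$. Given $m<d$, write $x=(x',x'')$, where $x''$ is the last $m$ features. Identifying strings with integers, define

$$g(x'')=\big((\alpha x''+\beta)\bmod q\big)\bmod k^{d-m},\qquad \mathrm{key}(x)=x'+g(x''),$$

where the last sum is taken feature by feature. The map $x\mapsto(\mathrm{key}(x),x'')$ is a coupling layer of cost zero. For $x\ne y$,

$$\Pr[\mathrm{key}(x)=\mathrm{key}(y)]\le2k^{m-d}. \tag{2}$$

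Indeed, the keys differ if $x''=y''$. Otherwise $g(x'')$ and $g(y'')$ are independent, and each takes any given value with probability at most $\lceil q/k^{d-m}\rceil/q\le2k^{m-d}$.

The next lemma is the classical Beneš construction, applied to a partial map.

**Lemma 4.** *Every injection from a subset of $\mathcal Z^j$ into $\mathcal Z^j$ extends to a composition of $2j-1$ coupling layers, which update the single features $1,\dots,j,\dots,1$ in this order.*

*Proof.* The case $j=1$ is clear. For $j>1$, call features $2,\dots,j$ the tail. Form a bipartite multigraph with one edge from the tail of each source to the tail of its target. All degrees are at most $k$, so König's theorem gives a proper edge colouring by $\mathcal Z$.

The first layer replaces feature 1 of each source by its colour. This is injective for each tail, so it extends to a permutation of $\mathcal Z$. Each colour class is an injection between tails. Route all the classes by induction, conditioning on the colour. The last layer replaces the colour by feature 1 of the target. ∎

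### B.2 Proof of Lemma 2

First map $x$ to $(\mathrm{key}(x),x'')$. The second layer fixes the key. Its conditioner makes a backward call at each of the $k^m$ vectors $y$ with this key. If exactly one of them has $\tau^{-1}(y)\in U$, the layer subtracts $y''$ from the last $m$ features. Otherwise it does nothing.

On input $\tau(z)$ this succeeds unless another point of $\tau(U)$ has the same key. By (2), that has probability at most $2k^{r+m-d}$. ∎

### B.3 Proof of Lemma 3

Let $m=\lceil(r-c)/2\rceil$, so that $m<d$ and $m+c\le r$. Fix an injective code $U\to\mathcal Z^r$. Write it as $(u_1(z),u_2(z))$, where $u_1$ has $m+c$ features and $u_2$ has $r-c-m\le m$ features.

Apply the hash layer. Regard the result $(\mathrm{key}(x),x'',0^c)$ as a left register of $d-m$ features and a right register of $m+c$ features. Call $z\in U$ *isolated* if no other element of $U$ has the same pair $(\mathrm{key}(\tau(z)),u_1(z))$.

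*Stage 1 fixes the left register.* With $k^m$ backward calls, list all $z\in U$ for which $\tau(z)$ has the given key. The list shows which of them are isolated. On these, the assignment $(\tau(z)'',0^c)\mapsto u_1(z)$ is an injection. Apply it to the right register by Lemma 4.

*Stage 2 fixes the right register.* At most $k^m$ elements $z\in U$ have the given $u_1$. Make a forward call at each, which shows which of them are isolated. On these, the assignment $\mathrm{key}(\tau(z))\mapsto(u_2(z),0,\dots,0)$ is an injection. Apply it to the left register by Lemma 4.

Each layer rebuilds its list and computes the routing by a fixed deterministic rule. The two stages have fewer than $2(d+c)\le4d$ layers, each of cost at most $k^m$.

The resulting map $E_\tau$ sends $(\tau(z),0^c)$ to $(u_2(z),0,\dots,0,u_1(z))$ whenever $z$ is isolated. By (2), $z$ fails to be isolated with probability at most $k^{r-c-m}\cdot2k^{m-d}=2k^{r-c-d}$. The same construction with the identity as teacher has cost zero. So $E_{\mathrm{id}}^{-1}\circ E_\tau$ has the required properties. ∎

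### B.4 Proof of Theorem 1(a, c)

Let $r=\lceil H+\Delta\rceil$ and $U=\{z:Q(z)\ge k^{-r}\}$. Then $|U|\le k^r$, and $Q(U)\ge1-d^{-5}$ by (1). The upper limit on $s$ gives $r\le d$ and

$$k^{r+m-d}\le d^{-5}\quad\text{whenever }k^m\le s. \tag{3}$$

The members of the architecture are indexed by the seed, so $B=O(d)\le s$.

**Part (a), cost.** Run Algorithm 1. The hypothesis gives

$$r-b\le(n+1)\log s-Cn\log d\le(n+1)(\log s-3\log d).$$

So either $m=0$ or $k^m\le ks/d^3$. In both cases $6d^2k^m\le s$ for large $d$. Since $r-c\le2m$, the total cost is at most $n\big(2(n-1)+4d\big)k^m\le6d^2k^m\le s$.

**Part (a), loss.** The output is $(z_1,\dots,z_n,0^{b'})$ provided that every $z_i$ lies in $U$, is cleared correctly for both teachers, and is converted correctly. By (3) and Lemmas 2 and 3, this fails with probability $O(nd^{-5})=O(d^{-4})$ over the data and the seed.

For the base, start from $Q^n$ with point masses at zero on the padding. Mix each of the at most $2nd$ marginals with the uniform distribution, giving the latter weight $d^{-3}$. On success, the NLL of the batch is at most $-\sum_i\log Q(z_i)+O(nd^{-2})$. It is always $O(nd\log d)$. So the average of $\ell$ over seeds is at most $H+O(d^{-2})$, and for each teacher some seed attains $H+1/d$.

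**Part (c).** Clear $m=\lfloor\log(s/n)\rfloor$ features of every sample, at total cost at most $s$. Use uniform marginals on the keys, and the same smoothed point masses on the cleared features. The same calculation gives $\ell\le d-m+o(1)\le d-\log s+\log n+2$. ∎

**Running time.** When $Q$ has rational marginals, these flows run in time polynomial in $s$ and the description of $Q$. The edge colourings in Lemma 4 take polynomial time. For the code in Lemma 3, use the arithmetic code $z\mapsto\lceil k^r\sum_{y<z}Q(y)\rceil$ in lexicographic order. It is injective on $U$ and can be computed and decoded one feature at a time.

## C Proofs of the Likelihood Lower Bound

Fix a flow of cost at most $W$, and regard the base as its last tree. Put

$$K=(W+1)^n,\qquad\lambda=k^{-h}\ge1/N,\qquad\Phi^\tau(x,w)=|\Omega|\,p^\tau(x,w).$$

Call $z=(z_1,\dots,z_n)$ *light* if $Q(z_i)\le\lambda$ for all $i$.

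The *sampler* of the flow descends the base at random and then inverts the TSPs from last to first. By Lemma 1, its unique run with output $(x,w)$ follows the same path in each tree as the evaluation of $p^\tau(x,w)$.

### C.1 Swapping the Teacher

Let $\rho$ be a partial injection of $\mathcal X$. Draw the following independently:

- a uniform teacher $\tau$ extending $\rho$;
- $z\sim Q^n$;
- a uniform $z'\in\mathcal X^n$;
- a uniform $w\in\mathcal Z^a$.

Put $x_i=\tau(z_i)$. Call $(z,z')$ *regular* if its $2n$ points are distinct and lie outside the domain of $\rho$. A union bound gives

$$\Pr[\text{light, not regular}]\le(2n^2+2n|\rho|)\lambda. \tag{4}$$

For regular $(z,z')$, define $\tau_0=\tau\circ\prod_i(z_i\;z_i')$. Then $x_i=\tau_0(z_i')$. For each fixed regular $(z,z')$, the map $\tau\mapsto\tau_0$ permutes the extensions of $\rho$. So on the regular event we may instead draw $\tau_0$ uniformly, independently of $(z,z',w)$, and derive $\tau$ from it.

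In this appendix, touching always refers to $\tau_0$. Evaluate the flow on $(x,w)$ with teacher $\tau$. A call is a *crossing for $i$* if it is the first call in its tree to touch $z_i$ or $z_i'$, and the point it touches is $z_i$.

**Hints.** We will simulate $\tau$ from $\tau_0$ and $z$, without knowing $z'$. A *hint* is a vector $J\in\{1,\dots,W,\infty\}^n$, so there are $K$ hints. Number the calls of a procedure consecutively. When call $J_i$ is issued, let $\zeta_i$ be the point it touches. Answer call number $j$ by the teacher

$$\tau_0\circ\prod_{i:\,J_i\le j}(z_i\;\zeta_i).$$

Consider a run with teacher $\tau$ and at most $W$ calls. Suppose that for each $i$, the first call to touch $z_i$ or $z_i'$, if there is one, touches $z_i'$. Let $J_i$ be the number of that call, or $\infty$ if there is none. Then each swap is in place by the time it first matters, so this hint reproduces every answer of the run.

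**Lemma 5.** $\mathbb E\big[\Phi^\tau(x,w)\,\mathbf 1\{\text{regular, no crossing}\}\big]\le K$.

*Proof.* Fix $\tau_0$ and $z$. Let $p_J$ be the output distribution of the sampler when its calls are answered using hint $J$. It is a probability distribution on $\Omega$ that does not depend on $(z',w)$.

Suppose $(z',w)$ gives a regular pair and no crossing. Consider the sampler's run with teacher $\tau$ and output $(x,w)$. Its first call touching $z_i$ or $z_i'$ is also the first such call in its tree, so it touches $z_i'$. Some hint therefore reproduces this run, and

$$p^\tau(x,w)\le\sum_Jp_J(x,w).$$

The map $(z',w)\mapsto(\tau_0(z'),w)$ is a bijection of $\Omega$. Summing over $(z',w)$ bounds the total by $K$. ∎

**Lemma 6.** $\Pr[\text{light, regular, some crossing}]\le n\lambda WK$.

*Proof.* Fix $i$, $\tau_0$ and $(z_j)_{j\ne i}$. We count the triples $(z_i,z',w)$ for which $(z,z')$ is regular and the earliest crossing of the evaluation is a crossing for $i$.

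Suppose this crossing is the $m$-th call in tree $t$, and let $y$ be the state on arrival at its node. There are at most $W$ choices of $(t,m)$ and $|\Omega|$ choices of $y$. We claim that $(t,m,y)$ and one hint determine the triple.

The decoder descends tree $t$, guided by $y$, to the $m$-th call node. The call there touches $z_i$, so the decoder learns $z_i$ without answering it. It undoes the permutations at the ancestors of this node and then inverts trees $t-1,\dots,1$. This gives $(x,w)$, and hence $z'=\tau_0^{-1}(x)$.

It remains to answer the other calls that the decoder meets. There are at most $W$ of them, and all precede the earliest crossing in the evaluation. For each $j$, the first of them to touch $z_j$ or $z_j'$ is the first such call in its tree, so it touches $z_j'$. Hence a hint supplies all the answers. The hint uses $z_i$ only after the decoder has learned it, because none of the first $m-1$ calls in tree $t$ touches $z_i$ or $z_i'$.

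So there are at most $WK|\Omega|$ triples. Each one with $Q(z_i)\le\lambda$ has probability at most $\lambda/|\Omega|$. Summing over $i$ proves the lemma. ∎

### C.2 Proof of Theorem 2

**Trained parameters.** Put

$$M=B+d,\qquad\gamma=3n\lambda K(W+B+d),\qquad T=K/\gamma .$$

Define

$$G(\tau,z,w)=\mathbf 1\{z\text{ light}\}\min\{\Phi^\tau(\tau(z),w),\,T\},\qquad f(\tau)=\mathbb E_{z,w}\,G(\tau,z,w),$$

where $z\sim Q^n$ and $w$ is uniform. Note that $W+n\le K$. If $|\rho|\le MK$, then (4) and Lemmas 5 and 6 give

$$\mathbb E[G\mid\tau\text{ extends }\rho]\le K+T\,n\lambda K(W+2+2M)\le K+T\gamma=2K. \tag{5}$$

Write $\mathbb E f^M=\mathbb E\prod_{j=1}^MG(\tau,z^{(j)},w^{(j)})$, with independent trials and one uniform teacher. Evaluating a factor reveals at most $W+n\le K$ values of $\tau$. Given the earlier trials and the values they revealed, $\tau$ is uniform among the extensions of those values. Applying (5) to each factor in turn gives $\mathbb Ef^M\le(2K)^M$.

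By Markov's inequality, $\Pr[f>4K]\le2^{-M}$. By a union bound, for all but a $2^{-d}$ fraction of teachers, every member of the architecture has $f(\tau)\le4K$.

**From $f$ to the loss.** Fix such a teacher, a member, and a padding rule $\nu$ of deficiency at most $b$. Draw $x\sim P_\tau^n$ and $w\sim\nu(\cdot\mid x)$. Let $A$ be the event that $\tau^{-1}(x)$ is light and $\Phi^\tau(x,w)<T$.

With uniform $w$, the event "light and $\Phi^\tau\ge T$" has probability at most $f(\tau)/T\le4\gamma$. The rule $\nu$ multiplies probabilities by at most $k^b$. Hence

$$\beta:=\Pr[A^c]\le n\delta+4\gamma k^b .$$

Let $R=N^np^\tau(x,w)/\nu(w\mid x)$, so that $\mathbb E\log R=n(d-\ell)$. Cancelling $\nu$ in the expectations gives

$$\mathbb E[R\,\mathbf 1_A]\le f(\tau)\le4K,\qquad\mathbb E R\le N^n .$$

Apply Jensen's inequality on $A$ and on its complement:

$$n(d-\ell)\le(1-\beta)\log\frac{4K}{1-\beta}+\beta\log\frac{N^n}{\beta}\le\log(8K)+\beta nd .$$

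Dividing by $n$ and using $\log8\le3$ proves the theorem. ∎

### C.3 Proof of Theorem 1(b)

Apply Theorem 2 with $W=B=s$ and $h=H-\Delta$, which is nonnegative because $H\ge\omega$. By (1), $\delta\le d^{-5}$. Also

$$(W+B+d)(W+1)^nk^{b-h}\le3\cdot2^ns^{n+1}k^{b-H+\Delta}\le3\cdot2^nk^{\Delta-\omega}\le3\,(2d^{-6})^n .$$

So the last term in Theorem 2 is $o(1)$. Since $\log(s+1)\le\log s+1$, we get $\ell\ge d-\log s-5$. ∎

### C.4 Proofs of the Corollaries

**Corollary 1.** The single tree reads $x$, reads the table entry $\tau^{-1}(x)$, and adds $\tau^{-1}(x)-x$ at the leaf. For each context it computes $\tau^{-1}$, so its leaf ranges are disjoint and base $Q$ gives NLL $d/2$.

For the lower bound, replace each split on a context feature by the call that returns the corresponding table entry. This gives a flow of cost at most $W=\lfloor2^{d/4}/d\rfloor$. Theorem 2 with $n=1$, $B=b=\delta=0$ and $h=d/2$ gives $\ell\ge3d/4+\log d-O(1)$. ∎

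**Corollary 2.** Append a uniform base that splits on the first $d$ features and then makes a forward call at their value. The cost becomes $W+1$. Apply Lemma 6 with $n=1$, uniform $Q$, $\lambda=1/N$ and empty $\rho$.

With probability at least $\varepsilon k^{-b}(1-1/N)$, the first $b$ padding features are zero, the composition succeeds, and $z\ne z'$. In that case the appended call is a crossing. Hence

$$\varepsilon k^{-b}(1-1/N)\le(W+1)(W+2)/N ,$$

which gives the lower bound. The upper bound is Lemma 3 with $U=\mathcal X$, $r=d$ and $c=b$, for a seed that does at least as well as the average. ∎

## D Proof of Theorem 3

### D.1 Most Swaps Go Unnoticed

Consider $N$ fixed deterministic *tests*. Each makes at most $W\ge1$ calls and then accepts or rejects. An ordered pair $z\ne z'$ is *fragile for $\tau$* if, under $\tau\circ(z\;z')$, some test touches both points or some rejecting test touches one of them.

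If all tests accept $\tau$ and the pair is not fragile, then all tests accept $\tau\circ(z\;z')$. This is because a test that touches neither point runs identically under the two teachers.

**Lemma 7.** *Let $M\ge1$ be an integer with $MW^2\le10^{-7}N$. At most a $2^{-M}$ fraction of teachers pass all the tests and have at least $N^2/100$ fragile pairs.*

*Proof.* We use a switching argument. Let $R=2400W$. For $0\le j\le M$, let $V_j$ be the set of teachers with at most $2jR$ rejecting tests and at least $N^2/100-2jRN$ fragile pairs. The latter quantity is at least $N^2/200$. It suffices to show $|V_j|\le|V_{j+1}|/2$ for $j<M$.

Take $\tau\in V_j$. For each fragile pair $(z,z')$, choose a test that witnesses it. The *certificate* of the pair consists of $z$, $z'$ and the points this test touches under $\tau\circ(z\;z')$. It has at most $W+1\le2W$ points.

Call a point *quiet* if at most $R$ tests touch it under $\tau$ and at most $RN$ certificates contain it. At most $3WN/R=N/800$ points are not quiet. So at least $N^2/400$ fragile pairs $(\zeta,\zeta')$ consist of quiet points.

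For such a pair, $\tau'=\tau\circ(\zeta\;\zeta')$ lies in $V_{j+1}$. Indeed, at most $2R$ tests change their run. A fragile pair whose certificate avoids $\zeta$ and $\zeta'$ stays fragile with the same witness, so at most $2RN$ fragile pairs are lost.

Conversely, fix $\tau'\in V_{j+1}$. Any pair $(\zeta,\zeta')$ that leads to $\tau'$ determines $\tau$ and is fragile for it. So under $\tau'$, some test touches both points or some rejecting test touches one. There are at most $NW^2+4MRWN\le10^4MW^2N$ such pairs. Therefore

$$|V_j|\,\frac{N^2}{400}\le|V_{j+1}|\cdot10^4MW^2N ,$$

which gives $|V_j|\le|V_{j+1}|/2$. ∎

### D.2 The Index

Add to $\mathcal L$ the identity algorithm and the two single-call algorithms for $\tau$ and $\tau^{-1}$.

For each quadruple $(F,F',G,G')\in\mathcal L^4$, define one test for each $y\in\mathcal X$. The test evaluates at $y$ every composition of one or two of the four algorithms, using at most $W=20s$ calls. It accepts if $F'F$, $FF'$, $G'G$ and $GG'$ all fix $y$.

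Apply Lemma 7 with $M=5s+8$, and take a union bound over the at most $2^{4s+8}$ quadruples. For all but a $2^{-s}$ fraction of teachers, every quadruple whose tests all accept has fewer than $N^2/100$ fragile pairs. Fix such a teacher $\tau$.

**Flux.** Suppose $F$ and $F'$ compute $\Gamma$ and $\Gamma^{-1}$. Define the *flux* at $z$ as

$$\alpha_F(z)=\#\{y:F'(F(y))\text{ first touches }z\text{ forward}\}-\#\{y:F(F'(y))\text{ first touches }z\text{ forward}\}.$$

Here "first touches $z$ forward" means that the computation touches $z$, and that its first call to do so is a forward call. Define $\beta_F(z)$ in the same way with backward calls.

Match $y$ in the first count with $\Gamma y$ in the second. The two computations consist of the same halves, $F(y)$ and $F'(\Gamma y)$, in opposite orders. They cancel unless both halves touch $z$ and first do so in opposite directions. In that case $y$ contributes $+1$ to $\alpha_F(z)$ if the direction of $F(y)$ is forward, and $-1$ otherwise. It contributes the negative of this to $\beta_F(z)$. Thus

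$$\alpha_F(z)+\beta_F(z)=0 . \tag{6}$$

This holds for every teacher under which $F$ and $F'$ are mutually inverse.

Now suppose also that $G$ and $G'$ compute a permutation $\tilde\Gamma$ and its inverse. Call a pair $z\ne z'$ *good* if it is not fragile and no test touches both points under $\tau$. There are at least $N^2-N-N^2/100-NW^2\ge0.98N^2$ good pairs.

**Lemma 8.** *If $(z,z')$ is good, then $\alpha_F(z)=\alpha_F(z')$.*

*Proof.* Let $\tau'=\tau\circ(z\;z')$, and mark counts under $\tau'$ with a prime. All tests accept $\tau'$, so (6) holds for it. Under neither teacher does a computation touch both $z$ and $z'$. Each computation runs identically under the two teachers until it issues one of the four calls that touch these points.

The call $(+,z)$ touches $z$ under both teachers, so $\alpha_F(z)=\alpha_F'(z)$. The call $(-,\tau(z'))$ touches $z'$ under $\tau$ and $z$ under $\tau'$, so $\beta_F(z')=\beta_F'(z)$. By (6),

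$$\alpha_F(z)=\alpha_F'(z)=-\beta_F'(z)=-\beta_F(z')=\alpha_F(z').\qquad∎$$

So two independent uniform points have equal flux with probability at least $0.98$. Hence one integer is the flux of at least $0.98N$ points. Call it the *index* of $(F,F')$. It depends only on $F$, $F'$ and $\tau$. The same reasoning applies to $(G,G')$.

**Lemma 9.** *If $\Gamma$ and $\tilde\Gamma$ differ on at most $N/(4s)$ points, then $(F,F')$ and $(G,G')$ have the same index.*

*Proof.* Let $(z,z')$ be good. We first claim that, under $\tau$, no two computations in the same test first touch $z$ in opposite directions. Suppose two did. The test does not touch $z'$, so under $\tau\circ(z\;z')$ these computations still issue $(+,z)$ and $(-,\tau(z))$. The two calls now touch $z$ and $z'$, which makes the pair fragile. This proves the claim.

Suppose $\Gamma y=\tilde\Gamma y=y'$ and $y$ contributes $+1$ to $\alpha_F(z)$. Then $F(y)$ first touches $z$ forward, and $F'(y')$ first touches it backward.

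If $G(y)$ did not touch $z$, then $F'(G(y))$ would first touch it backward. Together with $F(y)$, this contradicts the claim for the test at $y$. So $G(y)$ touches $z$, and by the claim it first does so forward. In the same way, comparing $F'(y')$ with $F(G'(y'))$ and $G'(y')$ shows that $G'(y')$ first touches $z$ backward. Hence $y$ contributes $+1$ to $\alpha_G(z)$.

The same argument applies to contributions of $-1$, and with $F$ and $G$ exchanged. So every $y$ with $\Gamma y=\tilde\Gamma y$ contributes equally to both fluxes.

Each remaining $y$ contributes only at points touched by $F(y)$ or $G(y)$. There are at most $2s\cdot N/(4s)=N/2$ such points in total. At least $0.98N$ points belong to a good pair, so $\alpha_F=\alpha_G$ on at least $0.48N$ points. Each flux equals its index on at least $0.98N$ points, so the indices agree. ∎

### D.3 Conclusion

Suppose a sequence as in Theorem 3 exists. By Lemma 9, the index is the same for all its terms and for every choice of algorithms in $\mathcal L$ computing them. The identity algorithm makes no calls, so it has index $0$. For the single-call algorithms computing $\tau$ and $\tau^{-1}$, only $y=z$ contributes to the flux at $z$, and it contributes $+1$. Their index is therefore $1$, a contradiction. ∎
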